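# Determining sequencing depth for the average of any continuous gene score in an equal-depth single-cell experiment

Claude

*Autonomous unpublished manuscript*

A single-cell RNA-seq experiment must divide its $B$ reads between the number of cells and the depth per cell. Zhang, Ntranos and Tse showed that a depth independent of $B$ is optimal, up to constants, for a short list of quantities. Here we solve the allocation problem for the population average of every continuous function of a fixed number of genes. We work in their Poisson model, with one depth for all cells, unit size factors and worst-case squared error. An explicit formula in the polynomial approximation errors of the function gives the optimal error up to constants at every budget, together with a depth attaining it. Variational formulas give the exact leading constant as $B\to\infty$. The error has order $1/B$ if and only if the function extends to an entire function of at most Gaussian growth.

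---

More cells give a better sample of a population, and more reads per cell give a better measurement of each member. Zhang, Ntranos and Tse [1] posed the choice between them as a minimax problem under a fixed budget. Their theorem gives about one read per cell per gene for moments, covariances, inactive probabilities and marginal distributions, the last under an exponential-family assumption (see [2]). It does not cover averages of the logarithm, the square root or the entropy of expression, and it determines the optimum only up to constants.

Several lines of work bear on these gaps. Kim, Kubal and Schiebinger [2] bound the Wasserstein error of the empirical distribution under a budget. Rates are known for estimating a whole binomial or Poisson mixing distribution [3–6], and for particular functionals at a fixed exposure [7,8]. Budget tradeoffs are known for plug-in averages [9], for the variance [10], and for the mean, quantiles, trimmed mean and maximum under Gaussian noise [11]. The closest general result is that of Polyanskiy and Wu [12], following Donoho and Liu [13]. It identifies the minimax error of a linear functional, within a constant factor, with a $\chi^2$ modulus of continuity. That modulus must still be evaluated for each functional and each depth.

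In this work we evaluate the optimum over depths for all continuous functions at once, and then remove the constant factor asymptotically. The use of polynomial approximation for upper bounds and moment matching for lower bounds comes from [14–16]. A noise amplification of the form $e^{O(k^2/t)}$ for degree $k$ and $t$ trials appears in [4]. The new ingredient is a pair of bounds that match in the exponent at every degree and depth. They locate, within any factor $1+\eta$, the depth at which each degree of a given function becomes estimable.

## Results

**Model overview.** Each of $n$ cells has a relative expression profile $X$, drawn from an unknown distribution $P$. Its count for gene $g$ is Poisson with mean $tX_g$, where $t$ is the depth and $nt\le B$. The target is the average of a continuous score $f(X)$, scaled to have range $[-1,1]$. We write $R^*(B)$ for the smallest worst-case mean squared error over all allocations and estimators.

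**Optimal sequencing budget allocation.** Let $E_k$ be the error of the best uniform approximation of $f$ by polynomials of degree at most $k$. Define

$$
\psi(a)=\sup_{v>0}\frac{2(v-a)}{\sinh^2v},\qquad
d_j=j\,\psi\!\left(\frac{1+\log(1/E_{j-1})}{j}\right),\qquad
D_k=\max_{1\le j\le k}d_j, \tag{1}
$$

with $d_j=0$ if $E_{j-1}=0$, and $D_0=0$. The number $D_k$ is the depth needed to resolve $f$ up to degree $k$. Theorem 1 (Methods) states that

$$
R^*(B)\asymp \min_{k\ge0}\max\{E_k^2,\;D_k/B\}
$$

for every $f$ and $B$, with constants depending only on the number of genes that $f$ involves. Theorems 2 and 3 give the exact asymptotic error for every fixed $f$.

**When the error has order $1/B$.** This rate is attainable exactly when $f$ extends to an entire function bounded by $Ae^{A\|z\|_1^2}$ for some $A$. A fixed depth then attains it. The moments, product moments and finite-$\kappa$ inactive probabilities of [1] belong to this class. Many common scores do not (Table 1).

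**Table 1. Scores of one gene with relative expression $x\in[0,1]$.**

| Score | Depth attaining the error | Optimal error |
|---|---|---|
| $e^{-\kappa x}$, $1\le\kappa\le B$ | $\kappa$ | $\asymp\kappa/B$ |
| $\log(x+c)$, fixed $c>0$ | $\sim\lambda\log B$ | $\sim\frac14\log^2(1+1/c)\,\lambda\log B/B$ |
| $x\log x$ | $\asymp B^{1/3}(\log B)^{-2/3}$ | $\asymp(B\log B)^{-2/3}$ |
| $\sqrt x$ | $\sim\beta_*\sqrt{3B/(2\log B)}$ | $\sim\frac{3\sqrt6}{16}\beta_*(B\log B)^{-1/2}$ |

Here $\lambda=\psi(a)/(2a)$ with $\cosh a=1+2c$, and $\beta_*=0.28016\ldots$ is Bernstein's constant. The first row is the rule of [1]: a gene expressed at level $1/\kappa$ is read once per cell.

**Optimal estimator.** We split a polynomial approximation of $f$ into blocks and estimate each block without bias. The block estimator, equation (5), multiplies the factorial moments used in [1] by a geometric weight of Good–Toulmin type [17]. For the exact constant, a vanishing fraction of the cells is used to select the polynomial.

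## Discussion

The allocation problem for a population average reduces to a question in approximation theory. Smoothness alone does not justify a fixed depth. The score $\log(x+c)$ is analytic on $[0,1]$, yet its optimal depth grows like $\lambda\log B$, where $\lambda\sim1/(16c)$ as $c\to0$.

The results concern scalar averages in the worst case. They do not address recovery of a whole distribution or variable size factors, and the exact constants are asymptotic for a fixed score. As in [1], all cells share one depth. Designs that deliberately vary the depth form a different problem and can be cheaper for smooth scores [18,19].

## Methods

**Model.** Let $G\ge2$ and $\Delta=\{x\in[0,1]^G:\sum_gx_g=1\}$. The profiles $X_1,\dots,X_n$ are independent with law $P$ on $\Delta$. Given the profiles, the counts $Y_{cg}\sim\mathrm{Poi}(tX_{cg})$ are independent. This is model (2) of [1] with unit size factors. Write $Pf=\int f\,dP$ and

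$$
R(n,t)=\inf_{\hat\theta}\sup_P\mathbb E(\hat\theta-Pf)^2,\qquad
R^*(B)=\inf_{n\ge1,\;t>0,\;nt\le B}R(n,t).
$$

By thinning, $R(n,t)$ is nonincreasing in $t$. We write $\mathbb E_x$ for expectation over the counts $Y$ of one cell with profile $x$.

**Quantities to estimate.** The score $f$ is real, continuous and nonconstant. Unless stated otherwise, $\min f=-1$ and $\max f=1$, so $E_0=1$. For any other score, normalize it and multiply the error by the square of its half-range.

If $f$ involves only $d<G$ genes, we may take $G=d+1$ without changing $R(n,t)$. One inequality follows by merging the other genes. The reverse follows by considering populations that express only one of them.

**Optimal sequencing budget allocation.** Put

$$r(B)^2=\min_{k\ge0}\max\{E_k^2,D_k/B\}.$$

**Theorem 1 (every score and every budget).** *There are $c,C>0$, depending only on $G$, such that for every normalized continuous $f$ and every $B>0$,*

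$$c\,r(B)^2\le R^*(B)\le C\,r(B)^2.$$

*If a minimizing $k$ satisfies $0<2D_k\le B$, the upper bound is attained with $t=2D_k$ and $n=\lfloor B/t\rfloor$.*

The next theorem allows prior bounds on expression, such as $x_g\le p_g$. Let $K\subseteq\Delta$ be compact and convex, with nonempty interior in the affine hull of $\Delta$. Let $R_K^*$ be the optimal error over laws on $K$. Define

$$
V(t)=\inf\Big\{\sup_{x\in K}\mathbb E_x(h(Y)-a)^2:\ a\in\mathbb R,\ \mathbb E_xh(Y)=f(x)\text{ on }K\Big\},\qquad
\Gamma=\inf_{t>0}tV(t),
$$

with $\inf\emptyset=\infty$. Let $H=\{z\in\mathbb C^G:\sum_gz_g=1\}$.

**Theorem 2 (the $1/B$ regime).** *For every continuous nonconstant $f$ on $K$, we have $B\,R_K^*(B)\to\Gamma\in(0,\infty]$ as $B\to\infty$. The limit is finite if and only if $f$ extends to an entire function on $H$ satisfying*

$$|f(z)|\le Ae^{A\|z\|_1^2}\quad\text{for some }A. \tag{2}$$

*For $K=\Delta$, this is also equivalent to $\sup_kD_k<\infty$.*

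For the remaining scores, define

$$
\rho_k(s)=\max_{P,Q}\Big\{\tfrac14(Pf-Qf)^2+s\operatorname{Var}_{(P+Q)/2}f\Big\},\qquad
\rho(B)=\min_{k\ge0}\rho_k(D_k/B).
$$

The maximum is over laws $P,Q$ on $\Delta$ with equal moments up to degree $k$.

**Theorem 3 (the exact error outside that regime).** *Fix a normalized continuous $f$ on $\Delta$ with $D_k\to\infty$. Then*

$$R^*(B)=(1+o(1))\,\rho(B)\qquad(B\to\infty).$$

*This error is attained at a depth $(1+o(1))D_k$, where $k$ minimizes $\rho_k(D_k/B)$.*

By (T1) below, $\max\{E_k^2,s\}\le\rho_k(s)\le E_k^2+s$. Hence $r(B)^2\le\rho(B)\le2r(B)^2$.

**Experimental design.** The formulas can be evaluated from classical approximation rates. In parts (b)–(d), the score is fixed and $B\to\infty$.

**Corollary.**

*(a) For $f=e^{-\kappa x_1}$, we have $R^*(B)\asymp\min\{1,\kappa/B\}$, uniformly in $\kappa\ge1$ and $B>0$.*

*(b) If $E_k\asymp k^{-\alpha}$ with $\alpha>0$, then $R^*(B)\asymp(B\log B)^{-\alpha/(\alpha+1)}$. Designs with $nt=B$ that attain this order must have $t\asymp B\,R^*(B)$.*

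*(c) If $f$ is normalized and $E_k^{1/k}\to e^{-a}$ with $0<a<\infty$, then $R^*(B)\sim\lambda\log B/B$, where $\lambda=\psi(a)/(2a)$. Designs with $nt=B$ and $R(n,t)\sim R^*(B)$ must have $t\sim\lambda\log B$.*

*(d) For $f=\sqrt{x_1}$, the last row of Table 1 holds.*

**Classical tools.** The proofs, in Supplementary Notes 1–6, use the following facts. The norm $\|\cdot\|$ is the supremum norm for functions and the total mass of $|\nu|$ for a signed measure $\nu$.

**(T1)** By the Hahn–Banach theorem, $E_k$ is the maximum of $\nu f$ over $\|\nu\|\le1$ with $\nu$ vanishing on polynomials of degree at most $k$.

**(T2)** If $\Phi(p,q)$ is concave and upper semicontinuous in $p$ on a compact convex set, and convex in $q$ on a convex set, then $\max_p\inf_q\Phi=\inf_q\max_p\Phi$ [20].

**(T3)** Consider a regular family indexed by $|u|\le u_0$, with Fisher information at most $\mathcal I$, and an affine target of slope $\theta'$. Under the prior $u_0^{-1}\cos^2(\pi u/2u_0)$, every estimator has average squared error at least $\theta'^2/(\mathcal I+\pi^2/u_0^2)$. This is the van Trees inequality [21].

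**(T4)** On the unit sphere of $\mathbb R^G$, Cesàro means of order greater than $(G-2)/2$ of the spherical harmonic expansion are uniformly bounded in supremum norm [22]. Let $\Pi_\ell$ be the projection onto degree $\ell$, and put $\nabla\mu_\ell=\mu_\ell-\mu_{\ell+1}$. For exponentially decaying $\mu_\ell$, summation by parts with order $G$ gives

$$\Big\|\sum_\ell\mu_\ell\Pi_\ell F\Big\|\le C\|F\|\sum_\ell(\ell+1)^G|\nabla^{G+1}\mu_\ell|.$$

## Supplementary Note 1: Unbiased estimators and entire functions

Constants $c,C$ depend only on $G$ unless indicated otherwise. For $z\in\mathbb C^G$ and a real function $h$ of the counts, put

$$
\pi_z(y)=\prod_g\frac{e^{-tz_g}(tz_g)^{y_g}}{y_g!},\qquad Th(z)=\sum_yh(y)\pi_z(y).
$$

Let $U_t(K)$ consist of the restrictions to $K$ of the functions $Th$ with $\sup_{x\in K}\mathbb E_xh^2\le1$. Write $U_t=U_t(\Delta)$. Let $\mathcal A_t$ consist of the entire functions $q$ on $H$ that are real on $\Delta$ and satisfy $|q(z)|\le e^{t(\|z\|_1^2-1)/2}$.

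For $j\ge1$ and $\tau>0$, set

$$J(j,\tau)=\max_{v\ge0}\{jv-\tfrac\tau2\sinh^2v\}.$$

The maximizer satisfies $j=\tau\sinh v\cosh v$. With $w=\min\{v,1\}$, this gives

$$\tau\sinh^2v=j\tanh v\ge\tfrac34jw. \tag{3}$$

As $\tau$ increases, $J(j,\tau)$ decreases continuously from $\infty$ to $0$. When $E_{j-1}>0$, definition (1) therefore says that

$$J(j,d_j)=1+\log(1/E_{j-1}). \tag{4}$$

**Lemma 1.** *(a) The set $U_t(K)$ is convex, symmetric and compact in $C(K)$. Its members have extensions satisfying (2), and $U_t\subseteq\mathcal A_t$.*

*(b) If $p$ is a polynomial of degree at most $j$ with $\|p\|\le1$ on $\Delta$, and $0<\tau<t$, then*

$$p\in(1-\tau/t)^{-G/2}e^{J(j,\tau)}\,U_t.$$

*Proof.* (a) Fix $x\in K$ with positive coordinates. Direct summation gives

$$\sum_y\frac{|\pi_z(y)|^2}{\pi_x(y)}=\exp\Big(t\sum_g\frac{|z_g-x_g|^2}{x_g}\Big).$$

By Cauchy–Schwarz, $Th$ is entire and $|Th(z)|^2$ is at most this quantity. This proves (2). For $z\in H$, the infimum over positive $x\in\Delta$ of the sum in the exponent is $\|z\|_1^2-1$. Hence $U_t\subseteq\mathcal A_t$.

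Any sequence of admissible $h$ has a subsequence converging weakly in $L^2(\pi_x)$, and thus pointwise. The limit is admissible by Fatou's lemma. The functions $Th$ converge pointwise and are locally uniformly bounded, so they converge uniformly on $K$. This proves compactness. Convexity and symmetry are immediate.

(b) Put $S=\sum_gz_g$ and $L=\|z\|_1$. Multiplying monomials by powers of $S$, write $p=\sum_{|\alpha|=j}p_\alpha z^\alpha$. We first show that

$$|p(z)|\le\big(L+\sqrt{L^2-|S|^2}\big)^j.$$

This is the known growth bound for the simplex (see [23]). By homogeneity and continuity, assume $S=1$, and write $L=\cosh u$ with $u\ge0$. Choose $\zeta$ with $\zeta_g^2=z_g$. Then $\zeta=\mathbf a\cosh(u/2)+i\mathbf b\sinh(u/2)$ for orthonormal real vectors $\mathbf a,\mathbf b$. With squares taken coordinatewise, $p((\mathbf a\cos\theta+\mathbf b\sin\theta)^2)$ is a trigonometric polynomial of degree at most $2j$, bounded by one on the real axis. Its modulus at $\theta=iu/2$ is therefore at most $e^{ju}$, as required.

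Let $v$ attain $J=J(j,\tau)$, and put $\beta=\tau e^{-v}\sinh v\in(0,\tau)$. The function

$$\Psi(L,N)=j\log\big(L+\sqrt{L^2-N^2}\big)-\tfrac\tau2(L^2-1)$$

is concave on $L\ge|N|$. At $(\cosh v,1)$ its value is $J$ and its gradient is $(0,\beta-\tau)$. Thus

$$\Psi(L,|S|)\le J-(\tau-\beta)(\operatorname{Re}S-1).$$

The function $\tilde p(z)=p(z)e^{-\beta(S-1)}$ agrees with $p$ on $\Delta$. For every positive $x\in\Delta$, it satisfies

$$
\log|\tilde p(z)|\le J+\tfrac\tau2(L^2-2\operatorname{Re}S+1)\le J+\frac\tau2\sum_g\frac{|z_g-x_g|^2}{x_g}.
$$

Writing $(y)_m$ for the falling factorial and $|y|=\sum_gy_g$, we have $\tilde p=Th$ for

$$
h(y)=e^\beta t^{-j}(1-\beta/t)^{|y|-j}\sum_{|\alpha|=j}p_\alpha\prod_g(y_g)_{\alpha_g}. \tag{5}
$$

The Taylor coefficients of $z\mapsto\pi_z/\pi_x$ at $x$ are the Charlier polynomials. They form an orthogonal basis of $L^2(\pi_x)$ with squared norms $t^{|\alpha|}/(x^\alpha\alpha!)$. Parseval's identity, in its standard Fock-space form, gives

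$$
\mathbb E_xh^2=\sum_\alpha\frac{x^\alpha|\partial^\alpha\tilde p(x)|^2}{t^{|\alpha|}\alpha!}
=\mathbb E\big|\tilde p\big(x+\sqrt{x/t}\,Z\big)\big|^2 .
$$

Here operations are coordinatewise, and the $Z_g$ are independent circular complex Gaussians with $\mathbb E|Z_g|^2=1$. The right side is at most

$$e^{2J}\,\mathbb Ee^{(\tau/t)\sum_g|Z_g|^2}=e^{2J}(1-\tau/t)^{-G}.$$

Fatou's lemma extends the bound to the boundary of $\Delta$. ∎

## Supplementary Note 2: The threshold depth

The next lemma is a Bernstein–Walsh estimate. Its prefactor depends on $jw$ rather than on $j$, which is what preserves the constant for nonsmooth scores.

**Lemma 2.** *Let $v>0$ and $w=\min\{v,1\}$. Suppose $q$ is entire on $H$, real on $\Delta$, and bounded by $A$ where $\|z\|_1=\cosh v$. Then its approximation errors satisfy*

$$E_{j-1}(q)\le CA(1+jw)^{2G}e^{-jv}\qquad(j\ge1).$$

*Proof.* Put $F(\zeta)=q(\zeta^2)$ on the complex quadric $\sum_g\zeta_g^2=1$. For a real unit vector $\mathbf a$, let $\Theta F(\mathbf a)$ be the average of

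$$F\big(\mathbf a\cosh(v/2)+i\mathbf b\sinh(v/2)\big)$$

over real unit vectors $\mathbf b\perp\mathbf a$. Then $\|\Theta F\|\le A$.

The operator $\Theta$ commutes with the orthogonal group. By Schur's lemma, it multiplies harmonics of degree $\ell$ by a scalar. Testing on $(\zeta_1-i\zeta_2)^\ell$ at $\mathbf a=(1,0,\dots,0)$ identifies the scalar as

$$m(\ell)=\mathbb E\big(\cosh(v/2)+\xi\sinh(v/2)\big)^\ell,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{G-1}$. On the quadric, $F$ is a locally uniform limit of polynomials, and each polynomial is a finite sum of harmonics. Hence $\Pi_\ell\Theta F=m(\ell)\Pi_\ell F$.

Regard $m$ as a function of real $\ell\ge0$, and put $\delta=(1+\ell w)^{-1}$. The event $\xi\ge1-\delta$ has probability at least $c\delta^G$. On it, the base of the power is at least $e^{v/2}(1-\delta w/2)\ge e^{v/2-\delta w}$. The logarithm of the base always lies in $[-v/2,v/2]$. Consequently,

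$$m(\ell)\ge c(1+\ell w)^{-G}e^{\ell v/2},\qquad |m^{(i)}(\ell)|\le v^im(\ell). \tag{6}$$

Fix a smooth $\chi$ equal to $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Set $\mu_\ell=\chi(w(\ell-2j))/m(\ell)$. The difference $F-\sum_\ell\mu_\ell\Pi_\ell\Theta F$ is a real sum of harmonics of degree below $2j$, each even in every coordinate. It is therefore a polynomial of degree at most $j-1$ in $x=\zeta^2$. By (T4),

$$E_{j-1}(q)\le CA\sum_\ell(\ell+1)^G|\nabla^{G+1}\mu_\ell|.$$

If $v\ge1$, then $\mu_\ell=0$ for integers $\ell<2j$, and the sum is at most

$$C\sum_{\ell\ge2j}(1+\ell)^{2G}e^{-\ell v/2}.$$

If $v<1$, then (6) bounds the $(G+1)$st derivative of $\mu$ by $Cw^{G+1}/m$. The sum is then at most

$$Cw\sum_{\ell\ge\max\{0,\,2j-(G+2)/w\}}(1+\ell w)^{2G}e^{-\ell w/2}.$$

Both expressions are at most $C(1+jw)^{2G}e^{-jv}$. ∎

Let $p_k$ be a best approximation to $f$ of degree at most $k$, with $p_0=0$.

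**Lemma 3.** *Fix $0<\eta<1$ and put $\gamma=\eta/9$.*

*(a) Let $k\ge1$ and $t\ge(1+\eta)D_k$. If $1\le j\le k$ and $p$ has degree at most $j$ with $\|p\|\le E_{j-1}$, then*

$$p\in C_\eta(E_{j-1}^\gamma+e^{-\gamma j})\,U_t. \tag{7}$$

*Moreover, for $0\le m\le k$,*

$$p_k-p_m\in C_\eta(E_m^\gamma+e^{-\gamma m})\,U_t. \tag{8}$$

*(b) There are numbers $0<\varepsilon_j\le C_\eta$, tending to zero for fixed $f$ and $\eta$, such that whenever $0<t\le(1-\eta)d_j$,*

$$\sup_{q\in\mathcal A_t}E_{j-1}(q)^2\le\varepsilon_jE_{j-1}^2\,t/d_j. \tag{9}$$

*Proof.* (a) We may assume $E_{j-1}>0$. Put $\tau=(1+\eta/2)D_k$, and let $v$ attain $J=J(j,\tau)$. By (3) and (4),

$$1+\log(1/E_{j-1})\ge J(j,D_k)\ge J+\tfrac12(\tau-D_k)\sinh^2v\ge J+\eta jw/8.$$

If $v\ge1$, this gives $E_{j-1}e^J\le e^{1-\gamma j}$. If $v<1$, then $jw\ge J$, and it gives $E_{j-1}e^J\le eE_{j-1}^\gamma$. Lemma 1(b) now proves (7).

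For (8), start from $k_0=m$. Let $k_{i+1}$ be the first index above $k_i$ at which the error is at most $E_{k_i}/2$, or $k$ if that comes sooner. Stop on reaching $k$ or a zero error. Each block satisfies

$$\|p_{k_{i+1}}-p_{k_i}\|\le2E_{k_i}\le4E_{k_{i+1}-1},\qquad E_{k_{i+1}-1}\le2^{-i}E_m,\qquad k_{i+1}>m+i.$$

Apply (7) to each block and sum the two geometric series.

(b) Let $v$ attain $J(j,d_j)$. By (4),

$$jw\ge\min\{j,\,1+\log(1/E_{j-1})\}\ge1,$$

and the middle expression tends to infinity with $j$. Choose $v'\ge v$ with $t\sinh^2v'=(1-\eta)d_j\sinh^2v$. Put $w'=\min\{v',1\}$ and $y=j(w'-w)$. Lemma 2 at $v'$, together with (3) and (4), gives

$$E_{j-1}(q)\le CE_{j-1}(1+jw')^{2G}e^{-j(v'-v)}e^{-3\eta jw/8}.$$

We have $1+jw'\le(1+jw)(1+y)$ and $e^{-(j-1)(v'-v)}\le e^{1-y}$. Also,

$$\sqrt{(1-\eta)d_j/t}=\frac{\sinh v'}{\sinh v}\le3e^{v'-v}\frac{w'}w\le3e^{v'-v}(1+y).$$

Since $(1+y)^{2G+1}e^{-y}$ is bounded, it follows that

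$$E_{j-1}(q)\le C_\eta(1+jw)^{2G}e^{-3\eta jw/8}\,E_{j-1}\sqrt{t/d_j}.$$

The prefactor is bounded and tends to zero as $jw\to\infty$. ∎

## Supplementary Note 3: Proof of Theorem 1

For a signed measure $\nu$ and a probability measure $M$ on $K$, define

$$\nu_t(y)=\int\pi_x(y)\,d\nu(x),\qquad I_t(\nu\mid M)=\sum_y\frac{\nu_t(y)^2}{M_t(y)},$$

with $0/0=0$. The following step is a form of the duality in [12].

**Lemma 4.** *For every $\nu$, there is a probability measure $M'$ on $K$ with*

$$I_t(\nu\mid M')\le\sup_{q\in U_t(K)}(\nu q)^2.$$

*Proof.* We have $I_t(\nu\mid M)=\sup_h\{2\nu(Th)-M(T(h^2))\}$, where $h$ ranges over finitely supported functions. By (T2),

$$\min_MI_t(\nu\mid M)=\sup_h\Big\{2\nu(Th)-\sup_{x\in K}\mathbb E_xh^2\Big\}.$$

Optimizing the scale of $h$ proves the bound. ∎

Suppose $\nu$ has total mass zero and $|\nu|\le M$. For $|u|\le u_0<1$, we have $M+u\nu\ge(1-u_0)M$. Applying (T3) to this family gives

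$$R(n,t)\ge\frac{(\nu f)^2}{nI_t(\nu\mid M)/(1-u_0)+\pi^2/u_0^2}. \tag{10}$$

First take $M$ and $\nu$ to be half the sum and half the difference of point masses at a maximizer and a minimizer of $f$. Then $\nu f=1$ and $I_t\le1$. Uniformly in $t$, we obtain

$$R(n,t)\ge c/n,\qquad R(n,t)\ge(1-o(1))/n\quad(n\to\infty). \tag{11}$$

Next suppose $t\le(1-\eta)d_j$. Take $\nu$ from (T1), with $\|\nu\|=1$ and $\nu f=E_{j-1}$. Since $|\nu q|\le E_{j-1}(q)$, Lemma 4 and (9) provide $M'$ with $I_t(\nu\mid M')\le\varepsilon_jE_{j-1}^2t/d_j$. Apply (10) with $M=(M'+|\nu|)/2$, direction $\nu/2$ and $u_0=1/2$. This yields

$$R(n,t)\ge c\min\Big\{E_{j-1}^2,\frac{d_j}{\varepsilon_jB}\Big\}\qquad\text{if }nt\le B,\ t\le(1-\eta)d_j. \tag{12}$$

**Lower bound.** Write $r=r(B)\in(0,1]$, and let $k\ge1$ be the first index with $E_k<r$. The definition of $r$ forces $D_k\ge Br^2$. Thus some $j\le k$ has $d_j\ge Br^2$ and $E_{j-1}\ge r$.

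If $t\le d_j/2$, then (12) with $\eta=1/2$ gives $R(n,t)\ge cr^2$. Otherwise $n\le2/r^2$, and (11) gives the same conclusion.

**Upper bound.** Let $k$ attain $r$. If $k=0$ or $2D_k>B$, then $r^2\ge1/2$, and the estimator $0$ suffices.

Otherwise take $t=2D_k$ and $n=\lfloor B/t\rfloor$. By (8) with $m=0$, there is $h$ with $Th=p_k$ on $\Delta$ and $\sup_x\mathbb E_xh^2\le C$. The average of $h(Y_c)$ has error at most $E_k^2+C/n\le Cr^2$. ∎

## Supplementary Note 4: Proof of Theorem 2

**The equivalences.** If $\Gamma<\infty$, then $f$ lies in a multiple of some $U_t(K)$, and Lemma 1(a) gives (2).

If (2) holds, the extension is real on $\Delta$ by the identity theorem. After normalization it lies in $A\mathcal A_t$ for some $A\ge1$ and $t>0$. For each $j$, either $d_j<2t$, or (9) with $\eta=1/2$ applies to $f/A$. In both cases,

$$d_j\le CA^2t. \tag{13}$$

Finally, suppose $\sup_kD_k<\infty$, and put $t=2\sup_kD_k$. By (8), every $p_k$ lies in $CU_t$. This set is closed, so it contains $f$. Hence $V(t)<\infty$ for every $K$.

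**A fixed depth.** In the rest of this note, errors are over laws on $K$, and constants may depend on $f$. We claim that

$$\liminf_{n\to\infty}nR(n,t)\ge V(t). \tag{14}$$

Let $0<V'<V(t)$. Then $f$ lies outside the closed convex set $\sqrt{V'}\,U_t(K)+\mathbb R$. Separation gives $\nu$ of total mass zero, with $\|\nu\|=1$ and

$$\nu f>\sqrt{V'}\sup_{q\in U_t(K)}\nu q.$$

Lemma 4 gives $M'$ with $I_t(\nu\mid M')\le(\nu f)^2/V'$. Apply (10) with $M=(1-u_0)M'+u_0|\nu|$ and direction $u_0\nu$. The limit inferior in (14) is at least $(1-u_0)^2V'$. Let $u_0\downarrow0$ and $V'\uparrow V(t)$.

**All depths.** Averages of unbiased estimators show that $\limsup BR_K^*(B)\le\Gamma$. Conversely, take designs along which $B\to\infty$ and $BR(n,t)\to\Lambda<\infty$. We may assume $nt=B$. By (11), $t$ is bounded, so we may also assume $t\to t_0$. It remains to show that $\Lambda\ge\Gamma$ and $\Lambda>0$.

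Suppose $t_0>0$. Then $\Lambda>0$ by (11). For every $t'>t_0$, monotonicity and (14) give $\Lambda\ge t_0V(t')\ge t_0\Gamma/t'$. Let $t'\downarrow t_0$.

Suppose $t_0=0$. If $f$ is not affine on $K$, choose $\nu$ vanishing on affine functions, with $\|\nu\|=1$ and $\nu f\ne0$. Then $\nu_t(y)=0$ for $|y|\le1$. With $M=|\nu|$,

$$I_t(\nu\mid M)\le\Pr(\mathrm{Poi}(t)\ge2)\le t^2.$$

Now (10) gives $BR(n,t)\ge c/(t+1/B)\to\infty$, a contradiction.

Thus $f(x)=\sum_gf_gx_g$ on $K$. Use the unbiased estimators $a+\sum_g(f_g-a)Y_g/t$ and let $t\downarrow0$. By (T2),

$$\Gamma\le\inf_a\max_{x\in K}\sum_g(f_g-a)^2x_g=\max_{x\in K}W(x),\qquad W(x)=\sum_g(f_g-f(x))^2x_g.$$

Fix $x$ in the relative interior of $K$, so that $W(x)>0$. Consider point masses at the profiles with coordinates $x_g(1+u(f_g-f(x)))$. The target has slope $W(x)$. The Fisher information is $BW(x)(1+O(u))$. By (T3), letting $B\to\infty$ and then $u_0\downarrow0$, we get $\Lambda\ge W(x)$. Hence $\Lambda>0$, and $\Lambda\ge\Gamma$ by continuity of $W$. ∎

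## Supplementary Note 5: Proof of Theorem 3

Write $\rho=\rho(B)$ and fix $0<\eta<1/2$. Since $D_k\to\infty$, every $E_k$ is positive. Since $\rho\le2r(B)^2\to0$, the minimizing degree tends to infinity, and $B\rho\to\infty$.

**Upper bound.** Let $k$ be the minimizing degree. Put $s=D_k/B\le\rho$, $t=(1+\eta)D_k$ and $n=\lfloor B/t\rfloor$. Both $n$ and $t$ tend to infinity.

*Step 1: the sequencing noise is negligible.* Let $q=q_B$ have degree at most $k$, with $\|f-q\|=O(E_k)$. For fixed $m$, decompose

$$q=p_m+(p_k-p_m)+(q-p_k).$$

The factorial-moment estimator of $p_m$ has conditional variance $O_m(1/t)$, uniformly in $x$. By (8), the second term has an unbiased estimator with root second moment at most $C_\eta(E_m^\gamma+e^{-\gamma m})$. By (7) with $j=k$, the third has one with second moment $o(1)$.

Letting $m\to\infty$ slowly gives $h$ with $Th=q$ on $\Delta$ and $\sup_x\mathbb E_x(h-f(x))^2\to0$. Uniformly in $P$, therefore,

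$$\operatorname{Var}_Ph(Y)\le\operatorname{Var}_Pf+o(1). \tag{15}$$

If $E_k^2\le\eta\rho$, take $q=p_k$. The error is at most $(1+2\eta+o(1))\rho$. From now on assume $E_k^2>\eta\rho$.

*Step 2: a family of polynomials.* Put $\sigma(P)=(s\operatorname{Var}_Pf/\rho)^{1/2}\in[0,1]$. This is concave and weakly continuous in $P$. Let $\mu\ge0$. If $P,Q$ have equal moments up to degree $k$, concavity and Cauchy–Schwarz give

$$\frac{Pf-Qf}{2\sqrt\rho}+\mu\frac{\sigma(P)+\sigma(Q)}2\le\sqrt{1+\mu^2}.$$

Replace $f$ by $f-q$ in the first term, and take the infimum over polynomials $q$ of degree at most $k$. The expression is unchanged when the moments agree, and the infimum is $-\infty$ otherwise. By (T2), a single polynomial $q_\mu$ makes the expression at most $\sqrt{1+\mu^2}+\eta$ for all $P,Q$.

The maxima over $P$ and over $Q$ separate. Adding a constant to $q_\mu$ makes them equal, and then

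$$|P(f-q_\mu)|\le\sqrt\rho\,\big(\sqrt{1+\mu^2}-\mu\sigma(P)+\eta\big)\quad\text{for all }P. \tag{16}$$

Point masses show that $\|f-q_\mu\|=O(E_k)$ for fixed $\mu,\eta$. Step 1 thus supplies an estimator $h_\mu$ satisfying (15).

*Step 3: selection.* For $\sigma\in[0,1]$,

$$\inf_{\mu\ge0}\big(\sqrt{1+\mu^2}-\mu\sigma\big)=\sqrt{1-\sigma^2}.$$

By compactness, a finite set $\mathcal M$, depending only on $\eta$, attains this within $\eta$ for all $\sigma$.

Use $\lceil\sqrt n\rceil$ cells to compute the empirical standard deviation of $f(Y_c/|Y_c|)$, assigning the value $0$ to empty cells. Multiply it by $\sqrt{s/\rho}\le1$ to obtain $\hat\sigma$. Uniform continuity of $f$, with $n,t\to\infty$, gives $\sup_P\mathbb E(\hat\sigma-\sigma(P))^2\to0$.

Choose $\hat\mu\in\mathcal M$ minimizing $\sqrt{1+\mu^2}-\mu\hat\sigma$, and average $h_{\hat\mu}$ over the remaining cells. Write $\sigma=\sigma(P)$. By (16), the conditional bias is at most

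$$\sqrt\rho\,\big(\sqrt{1-\sigma^2}+2\eta+C_\eta|\hat\sigma-\sigma|\big).$$

By (15), the conditional variance is at most $\rho((1+\eta)\sigma^2+o(1))$. The total error is at most $(1+C\eta+o(1))\rho$. Let $\eta\to0$ slowly.

**Lower bound.** It suffices to consider designs with $nt=B$ and $R(n,t)\le2\rho$. By (11), $1/n\le C\rho$.

Put $t'=\max\{t,\eta B\rho\}$. Now let $k$ be the largest index with $(1-\eta)D_k\le t'$, and put $j=k+1$. Then $j\to\infty$ and $(1-\eta)d_j>t'$. Equation (12) gives

$$c\min\{E_k^2,\eta\rho/\varepsilon_j\}\le2\rho.$$

Since $\varepsilon_j\to0$, we have $E_k^2\le C\rho$ for large $B$. Also $t'/B\le1/n+\eta\rho$, so

$$\rho\le\rho_k(D_k/B)\le\frac{\rho_k(1/n)+\eta\rho}{1-\eta}. \tag{17}$$

Let $P,Q$ attain $\rho_k(1/n)$. Put $M=(P+Q)/2$, $\nu=(P-Q)/2$, $\phi=f-Mf$ and $W=M\phi^2$. By Lemma 4 and (9), there is $M'$ with

$$nI_t(\nu\mid M')\le\varepsilon_jE_k^2B/d_j\le C\varepsilon_j/\eta\to0.$$

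For $|u|\le u_0=\pi/\sqrt{\eta n}$, define

$$P_u=(1-\eta)(1+u\phi)M+\eta M',\qquad P_u^\pm=P_u\pm(1-\eta)^2\nu.$$

For large $B$, we have $P_u\ge(1-\eta)^2M+\eta M'$, so these are probability measures.

The $\chi^2$ divergence of the one-cell count law under $P_u^\pm$ from that under $P_u$ is at most $I_t(\nu\mid M')/\eta=o(1/n)$. The laws of the full samples are therefore $o(1)$ apart in total variation, uniformly in $u$.

All the target values lie in an interval of length $O_\eta(\sqrt\rho)$, and we may clip any estimator to that interval. Changing measure and averaging over the sign gives

$$
\frac12\sum_\pm\mathbb E_{P_u^\pm}(\hat\theta-P_u^\pm f)^2\ge\mathbb E_{P_u}(\hat\theta-P_uf)^2+(1-\eta)^4(\nu f)^2-o(\rho).
$$

The target $P_uf$ has slope $(1-\eta)W$. The Fisher information per cell is at most $I_t(\phi M\mid M)\le W$, by Cauchy–Schwarz. By (T3), the first term on the right has prior average at least

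$$\frac{(1-\eta)^2W^2}{n(W+\eta)}\ge(1-\eta)^2\frac{W-\eta}{n}.$$

Combining these bounds with (17) and $1/n\le C\rho$,

$$R(n,t)\ge(1-\eta)^4\rho_k(1/n)-\eta/n-o(\rho)\ge(1-C\eta-o(1))\rho.$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## Supplementary Note 6: Proof of the Corollary

The function $\psi$ is positive, nonincreasing, finite and convex on $(0,\infty)$, hence continuous. The inequality $\sinh v\ge v$ and the choice $v=2a$ show that $\psi(a)\sim1/(2a)$ as $a\downarrow0$. For one-gene scores we take $G=2$.

**(a)** At depth $\kappa$, the indicator of a zero count is unbiased for $e^{-\kappa x}$. The normalized score thus lies in $CU_\kappa$, and (13) gives $\sup_kD_k\le C\kappa$.

The normalized score falls by more than $5/4$ on $[0,1/\kappa]$. Put $j=1+\lfloor\sqrt\kappa/4\rfloor$. Since $\|p_{j-1}\|\le2$, Markov's polynomial inequality gives $\|p_{j-1}'\|\le4(j-1)^2\le\kappa/4$. Hence $E_{j-1}\ge1/2$ and $d_j\ge j\psi(2/j)\ge c\kappa$. It follows that $r(B)^2\asymp\min\{1,\kappa/B\}$.

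**(b)** Equation (1) gives $d_k\sim D_k\sim k^2/(2\alpha\log k)$. The two terms of $r(B)^2$ balance at $k^{2\alpha+2}\asymp B\log B$, which gives the rate.

If $R(n,t)=O(r^2)$, then (11) gives $t=O(Br^2)$. For the reverse bound, take $j$ to be a sufficiently small fixed multiple of the balancing degree, so that $cE_{j-1}^2>R(n,t)$. We still have $d_j\asymp Br^2$. Since $\varepsilon_j\to0$, (12) forces $t>d_j/2$ for large $B$.

The score $x\log x$ has $\alpha=2$, a classical fact used in [16].

**(c)** Here $d_k\sim D_k\sim k\psi(a)$. Put $k_*=\log B/(2a)$. At degree $\lceil(1+\eta)k_*\rceil$, we have $E_k^2=o(1/B)$. At degrees at most $(1-\eta)k_*$, we have $E_k^2\ge B^{-1+\eta/2}$ for large $B$. Therefore $\rho(B)\sim k_*\psi(a)/B$.

For an asymptotically optimal design, (11) gives $t\le(1+o(1))k_*\psi(a)$. Equation (12), with $j=\lfloor(1-\eta)k_*\rfloor$, gives $t>(1-\eta)d_j$ for large $B$. Let $\eta\downarrow0$.

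For $\log(x+c)$, put $x=(1+\cos\theta)/2$ and $\cosh a=1+2c$. The cosine coefficient of order $\ell\ge1$ is $2(-1)^{\ell+1}e^{-\ell a}/\ell$. The best approximation error lies between half the modulus of the first omitted coefficient and the sum of the omitted moduli. Thus $E_k^{1/k}\to e^{-a}$.

**(d)** We compute $\rho_k$ for the unnormalized score $f=\sqrt x$. Its degree-$k$ approximation error equals the degree-$2k$ error of $|x|$ on $[-1,1]$. By Bernstein's theorem [24], this is asymptotic to $b_k=\beta_*/(2k)$. We claim that, uniformly in $s\ge0$ as $k\to\infty$,

$$\rho_k(s)\sim\max_{0\le\omega\le1}\{\omega^2b_k^2+s\,\omega(1-\omega)\}. \tag{18}$$

Fix $0<\delta<1$ and a smooth $0\le\chi\le1$, equal to $1$ near zero and supported in $[0,\delta]$. Smooth functions have approximation error $o(1/k)$, by Jackson's theorem. Multiply a best approximation to $\sqrt x$ of degree $\lfloor k/(1+\delta)\rfloor$ by an approximation to $\chi$ of the remaining degree. Then add an approximation to $(1-\chi)\sqrt x$. The resulting polynomial $q$ has degree at most $k$ and satisfies

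$$|\sqrt x-q(x)|\le(1+\delta)b_k\mathbf 1_{[0,\delta]}(x)+o(b_k).$$

For a moment-matched pair, put $M=(P+Q)/2$, $\nu=(P-Q)/2$ and $\omega=M[0,\delta]$. Then

$$|\nu f|\le(1+\delta)\omega b_k+o(b_k). \tag{19}$$

Put $\omega'=\max\{\omega,1/2\}$. A $[0,1]$-valued variable that vanishes with probability at least $\omega$ has variance at most $\omega'(1-\omega')$. Hence $\operatorname{Var}_Mf\le\omega'(1-\omega')+O(\sqrt\delta)$. The right side of (18) is at least $\max\{b_k^2,s/4\}$, so letting $\delta\downarrow0$ proves its upper bound.

For the lower bound, let $\nu_k$ be extremal in (T1). Applying (19) with $M=|\nu_k|$, for every $\delta$, shows that $|\nu_k|$ converges weakly to the point mass at zero. Take $\nu=\omega\nu_k$, and let $M$ be $\omega|\nu_k|$ plus mass $1-\omega$ at $x=1$. The pair $M\pm\nu$ proves the lower bound in (18).

The minimizing degree has $k\asymp(B\log B)^{1/4}$, and $D_k\sim k^2/(2\log k)$. In this range,

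$$b_k^2D_k/B\sim A:=\frac{\beta_*^2}{2B\log B}.$$

Since $b_{k+1}/b_k\to1$, it remains to minimize

$$\max_{0\le\omega\le1}\{\omega^2y+\omega(1-\omega)A/y\}$$

over $y>0$. The choice $\omega=3/4$ bounds this below by $3\sqrt{3A}/8$. Equality holds only at $y=\sqrt{A/3}$, where $\omega=3/4$ is indeed the maximizer. Theorem 3 now gives

$$R^*(B)\sim\frac{3\sqrt6\,\beta_*}{16\sqrt{B\log B}},$$

attained at depth $t\sim B\sqrt{3A}=\beta_*\sqrt{3B/(2\log B)}$. ∎
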